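\documentclass[a4paper,12pt]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[top=2cm, bottom=2cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\H}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Normal}{\mathcal N}
\newcommand{\Mean}{\mathbb E\,}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ray}{\mathcal R}
\newcommand{\Fi}{\mathbf\Phi}
\newcommand{\x}{\mathbf x}
\newcommand{\g}{\mathbf g}
\newcommand{\qi}{\mathbf i}
\newcommand{\qj}{\mathbf j}
\newcommand{\qk}{\mathbf k}
\newcommand{\e}{\mathrm e}
\newcommand*{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand*{\abs}[1]{\left|{#1}\right|}

\begin{document}

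\begin{center}
\Large
\textbf{One random vector proves the RIP\\ for quaternion Gaussian matrices}

\medskip
\normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof, with smaller constants, of the theorem of Bade\'nska and B{\l}aszczyk on the restricted isometry property (RIP) of quaternion Gaussian matrices. Instead of covering the sphere, we test the matrix on one random sparse vector. The only distribution that has to be analysed is the exponential one.
\end{abstract}

\section{Introduction}

A sparse signal can be recovered from its linear measurements by $\ell_1$-minimization when the measurement matrix nearly preserves the length of every sparse vector. This requirement is the \textit{restricted isometry property} (RIP) of Cand\`es and Tao~\cite{ct}. Over the quaternions~$\H$ it is quantified as follows.

\begin{definition}\label{def}
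The Rayleigh quotient of $\Fi\in\H^{m\times n}$ at $0\neq\x\in\H^n$ is $\Ray(\x)=\norm{\Fi\x}_2^2/\norm{\x}_2^2$. For $s\in\{1,\ldots,n\}$, the $s$-restricted isometry constant of $\Fi$ is
$$ \delta_s=\max_{\x}\abs{\Ray(\x)-1}, $$
where $\x\neq0$ ranges over the $s$-sparse vectors, i.e.\ those with at most $s$ nonzero coordinates.
\end{definition}

Bade\'nska and B{\l}aszczyk extended the recovery theorem to quaternion measurements in~\cite{bb2}, and then showed that Gaussian matrices meet its hypothesis. Their result~\cite[Theorem~4.2]{bb} concerns a matrix with independent quaternion Gaussian entries of variance~$\frac1m$. It states that $\Prob(\delta_s<\delta)\geq1-\varepsilon$ whenever $\delta\in\big(0,\frac1{\sqrt3}\big)$, $\varepsilon\in(0,1)$ and
\begin{equation}\label{old}
 m\geq\frac{10}{3}\delta^{-2}\left(15s+\ln\frac2\varepsilon+s\ln\frac ns\right).
\end{equation}
They use the covering method, which is the standard elementary route to the RIP (see~\cite{bddw} and~\cite[Section~9.1]{fr}). One constructs a finite net on each sphere of sparse vectors, bounds its cardinality, controls $\Ray$ at all of its points, and then passes from the net to the whole sphere. For real Gaussian matrices one can instead quote bounds on extreme singular values~\cite{ds}, but these rest on Gaussian comparison and concentration theorems.

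In this article we prove the theorem with none of these tools. Draw one random sparse vector~$\g$, independently of~$\Fi$, and ask how likely it is that $\abs{\Ray(\g)-1}\geq\frac45\delta$. For each fixed vector the probability is at most $2\e^{-8m\delta^2/25}$. For each fixed matrix with $\delta_s\geq\delta$ it is at least $\binom ns^{-1}10^{1-2s}$. Such matrices must therefore be rare. This gives Theorem~\ref{main}, which allows a wider range of~$\delta$ and requires fewer rows than~\eqref{old}.

\medskip
The use of a random test vector has several precedents. Dixon~\cite{dixon} estimated extreme eigenvalues of a fixed matrix in this way. Barvinok~\cite{barvinok} and Harrow~\cite[Section~3]{harrow} bounded maxima by high moments at a random point, and Zhivotovskiy~\cite[Proposition~2]{zh} avoided nets for sample covariance matrices through the variational formula for entropy. The closest work is that of Bahmani~\cite[Lemma~1]{bahmani}, who bounds moments of a norm by dividing by the probability that a random functional detects it. Our last step is this principle applied to tail probabilities. His application to covariance matrices~\cite[Theorem~3]{bahmani} covers much more general distributions. It uses symmetrization, a moment inequality of Lata{\l}a and a coupling argument, and leaves the constant unspecified, so it does not give~\eqref{old}. What we add is Lemma~\ref{test}: for the Rayleigh quotient, in complex coordinates, the detection probability is bounded by a one-line computation, and the bound is good enough to improve~\eqref{old}.

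\medskip
Section~2 rewrites the problem in complex coordinates, and Section~3 treats a fixed vector. Section~4 treats a fixed matrix and completes the proof. In Section~5 we compare the argument with earlier ones.

\section{Quaternions}

Quaternions are the numbers $q=a+b\qi+c\qj+d\qk$ with $a,b,c,d\in\R$, multiplied according to $\qi^2=\qj^2=\qk^2=\qi\qj\qk=-1$. The modulus $\abs q$ is the Euclidean norm of $(a,b,c,d)$ and satisfies $\abs{pq}=\abs p\abs q$. For $\x\in\H^n$ we put $\norm{\x}_2^2=\sum_\ell\abs{x_\ell}^2$. For $S\subset\{1,\ldots,n\}$ we write $\H^S$ for the set of vectors that vanish outside~$S$.

We use the usual complex representation of quaternions (see e.g.~\cite{zhang}). With $\CC=\R+\R\qi$, the formula $q=(a+b\qi)+\qj(c-d\qi)$ identifies $\H^n$ isometrically with $\CC^{2n}$, complex scalars acting on the right. Every quaternion matrix is then a $\CC$-linear map, because $\Fi(\x\zeta)=(\Fi\x)\zeta$ for $\zeta\in\CC$.

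\begin{lemma}\label{diag}
For every $\Fi\in\H^{m\times n}$ and $s\in\{1,\ldots,n\}$ there are a set $S$ with $\#S=s$, orthonormal complex coordinates $z_1,\ldots,z_{2s}$ on $\H^S$, and real numbers $\lambda_k$ with $\abs{\lambda_k}\leq\abs{\lambda_1}=\delta_s$, such that
\begin{equation}\label{average}
 \Ray(\x)-1=\frac{\lambda_1\abs{z_1}^2+\dots+\lambda_{2s}\abs{z_{2s}}^2}{\abs{z_1}^2+\dots+\abs{z_{2s}}^2}
 \qquad\text{for }0\neq\x\in\H^S.
\end{equation}
\end{lemma}

\begin{proof}
Choose $S$ so that the maximum in Definition~\ref{def} is attained in~$\H^S$. Diagonalizing the Hermitian form $\norm{\Fi\x}_2^2-\norm{\x}_2^2$ on $\H^S\cong\CC^{2s}$ gives~\eqref{average}. The largest modulus of the right-hand side is $\max_k\abs{\lambda_k}$, so this number equals~$\delta_s$. Order the coordinates so that it occurs at $k=1$.
\end{proof}

\section{Quaternion Gaussian vectors and matrices}

As in~\cite{bb}, $\Normal_\H(0,\sigma^2)$ is the law of a quaternion whose four real components are independent $\Normal(0,\sigma^2/4)$ variables. We call a random vector in $\H^r$ \textit{standard} if its coordinates are independent with law $\Normal_\H(0,2)$, that is, if it has density $\pi^{-2r}\exp(-\norm{\x}_2^2)$.

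In any orthonormal complex coordinates $z_1,\ldots,z_{2r}$ this density is $\prod_k\pi^{-1}\e^{-\abs{z_k}^2}$. Hence the variables $E_k=\abs{z_k}^2$ are independent and \textit{exponential}:
\begin{equation}\label{exp}
 \Prob(E_k\geq t)=\e^{-t}\quad(t\geq0),\qquad \Mean\e^{uE_k}=\frac1{1-u}\quad(u<1).
\end{equation}

The first assertion of the next lemma is~\cite[Lemma~3.1]{bb}, which we prove again using rotation invariance. The second is the usual Chernoff bound.

\begin{lemma}\label{tail}
Suppose that $\Fi=(\phi_{k\ell})\in\H^{m\times n}$ has independent $\Normal_\H(0,\frac1m)$ entries, and fix $\x\neq0$. Then $\Ray(\x)$ is the average of $2m$ independent exponential variables, and
$$ \Prob\big(\abs{\Ray(\x)-1}\geq t\big)\leq2\e^{-mt^2/2}\qquad\text{for }0<t\leq1. $$
\end{lemma}

\begin{proof}
We may assume $\norm{\x}_2=1$. Right multiplication by $x_\ell$ is $\abs{x_\ell}$ times an orthogonal map of~$\R^4$, so the products $\phi_{k\ell}x_\ell$ are independent with laws $\Normal_\H(0,\abs{x_\ell}^2/m)$. Summing over~$\ell$ shows that $\sqrt{2m}\,\Fi\x$ is standard in~$\H^m$, which gives the first assertion.

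For $\abs u\leq\frac12$ we have $-u-\ln(1-u)=\sum_{j\geq2}u^j/j\leq u^2$. Thus, by~\eqref{exp},
$$ \Mean\e^{2mu(\Ray(\x)-1)}=\left(\frac{\e^{-u}}{1-u}\right)^{2m}\leq\e^{2mu^2}. $$
Markov's inequality with $u=\pm t/2$ bounds each of the two tails by $\e^{-mt^2}\e^{mt^2/2}$.
\end{proof}

\section{Proof of the RIP}

Fix $s\in\{1,\ldots,n\}$. The \textit{test vector} $\g$ is obtained by choosing an $s$-element subset of $\{1,\ldots,n\}$ uniformly at random and then drawing a standard vector supported on it. In the following lemma only $\g$ is random.

\begin{lemma}\label{test}
For every fixed matrix $\Fi\in\H^{m\times n}$,
$$ \Prob\left(\abs{\Ray(\g)-1}\geq\tfrac45\delta_s\right)\geq\binom ns^{-1}10^{1-2s}. $$
\end{lemma}

\begin{proof}
With probability $\binom ns^{-1}$ the chosen support is the set $S$ of Lemma~\ref{diag}. Condition on this event. Let $E_1,\ldots,E_{2s}$ be the squared moduli of the coordinates of $\g$ in~\eqref{average}, and put $T=E_2+\dots+E_{2s}$. If $E_1\geq9T$, then
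$$ \abs{\Ray(\g)-1}\geq\delta_s\,\frac{E_1-T}{E_1+T}\geq\frac45\,\delta_s. $$
The $E_k$ are independent and exponential, so~\eqref{exp} gives
\[ \Prob(E_1\geq9T)=\Mean\e^{-9T}=10^{-(2s-1)}. \qedhere \]
\end{proof}

The main result follows by comparing Lemmas~\ref{tail} and~\ref{test}.

\begin{theorem}\label{main}
Suppose that $\Fi\in\H^{m\times n}$ has independent $\Normal_\H(0,\frac1m)$ entries. Let $s\in\{1,\ldots,n\}$, $\delta\in(0,1]$ and $\varepsilon\in(0,1)$. Then $\Prob(\delta_s<\delta)\geq1-\varepsilon$ provided that
\begin{equation}\label{new}
 m\geq\frac{25}{8}\delta^{-2}\left(6s+\ln\frac1\varepsilon+s\ln\frac ns\right).
\end{equation}
In particular, the conclusion holds under condition~\eqref{old}.
\end{theorem}

\begin{proof}
Take $\g$ independent of $\Fi$. Then
$$ \binom ns^{-1}10^{1-2s}\;\Prob(\delta_s\geq\delta)\;\leq\;\Prob\left(\abs{\Ray(\g)-1}\geq\tfrac45\delta\right)\;\leq\;2\e^{-8m\delta^2/25}. $$
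The left inequality follows by conditioning on $\Fi$ and using Lemma~\ref{test}. The right one follows by conditioning on $\g$ and using Lemma~\ref{tail} with $t=\frac45\delta$. Since $\binom ns\leq(\e n/s)^s$ and $2\cdot10^{2s-1}\leq100^s\leq\e^{5s}$, we obtain
$$ \Prob(\delta_s\geq\delta)\leq\exp\left(6s+s\ln\frac ns-\frac{8}{25}m\delta^2\right), $$
which is at most $\varepsilon$ by~\eqref{new}. Finally, \eqref{old} implies~\eqref{new} term by term, as $\frac{25}8<\frac{10}3$.
\end{proof}

\section{Comparison with earlier arguments}

The covering proof and the present one both use a tail bound for a fixed vector, and both pay the factor $\binom ns$ for the unknown support. They differ in how they reach all vectors on that support. In~\cite[Lemma~4.1]{bb}, as in~\cite[Section~9.1]{fr}, this requires the existence of a small net, proved by a packing and volume argument, and a union bound over the net. It then requires an approximation inequality, with the operator norm on both sides, to return to the sphere. Here all of these steps are replaced by the identity $\Prob(E_1\geq9T)=10^{1-2s}$. The complex spectral theorem takes the place of the formula for the norm of a quaternion Hermitian matrix.

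The shorter proof also loses less. For $n=10^4$, $s=10$, $\delta=\frac12$ and $\varepsilon=10^{-2}$, condition~\eqref{old} asks for $m\geq2992$, while~\eqref{new} asks for $m\geq1672$.

\medskip
James and Lee~\cite{jl} proposed to study the RIP by testing one vector $\x^S$ on each support, which leads to the variable $\Delta_s=\max_{\#S=s}\abs{\Ray(\x^S)-1}$. Bade\'nska and B{\l}aszczyk~\cite{bb} objected that the evident inequality $\Delta_s\leq\delta_s$ points in the wrong direction. Our argument supplies an inequality in the other direction. If each $\x^S$ is standard in $\H^S$ and these vectors are independent of~$\Fi$, then the proof of Lemma~\ref{test}, applied to the vector on the extremal support, gives
$$ \Prob(\delta_s\geq\delta)\leq10^{2s-1}\,\Prob\left(\Delta_s\geq\tfrac45\delta\right). $$
So $\Delta_s$ cannot be substituted for $\delta_s$, but a sufficiently small tail probability for $\Delta_s$ does imply the RIP.

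\section{Conclusion}

The RIP of quaternion Gaussian matrices follows from estimating one probability in two ways. Both estimates come from the formula $\Mean\e^{uE}=1/(1-u)$ for an exponential variable, used at $u=\pm2\delta/5$ for a fixed vector and at $u=-9$ for a fixed matrix. The constants were chosen for ease of computation and are not optimal. Since Lemma~\ref{test} holds for every matrix, the same proof applies to any other quaternion ensemble for which a tail bound like that of Lemma~\ref{tail} is available.

\end{document}
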